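\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\id}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of Gambel Priors: Are the Tails Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
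Continuous shrinkage priors are a standard tool for sparse regression. The Gambel family of De Iorio, Heinecke, Franzolini and Cabral contains many of them, both bounded and unbounded at the origin. Their strong posterior consistency theorem for this family is derived from asymptotics of a confluent hypergeometric function and from two external criteria, one for low and one for high dimensions. We give a self-contained proof, about one page long, that treats both settings at once. It uses no special functions, moments or hypothesis tests, and needs only the fact that the prior has power-law tails. As a result, the finite-variance restriction disappears and the design assumptions can be weakened. This matters because the original high-dimensional assumptions turn out to be incompatible with one another, whereas the weaker ones hold for Gaussian designs. A separate argument extends the result to exponentially many predictors.
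\end{abstract}

\section{Introduction}
Many problems in statistics and signal processing ask for a long vector of coefficients, most of them zero, to be recovered from noisy linear measurements. The basic model is
\[
\by=\bX\bt+\be,\qquad \be\sim\mathcal N_n(\mathbf 0,\sigma^2\mathbf I_n),
\]
where the design $\bX\in\R^{n\times p}$ and the variance $\sigma^2$ are known. A Bayesian analysis can express sparsity through a prior that pulls small entries of $\bt$ towards zero and leaves large ones nearly untouched \citep[see, e.g.,][]{carvalho,armagan11,bhattacharya}. A first requirement on such a prior is consistency: as $n$ grows, the posterior should concentrate around the vector that generated the data.

\citet{deiorio} introduce the Gambel priors, which include the Horseshoe. They compute the density, write the folded law as a quotient, obtain the moments from that quotient, and use these results to derive strong consistency (their Theorem~5). Their proof estimates the prior mass of a small ball through an expansion of the Tricomi function. The passage from prior to posterior is left to \citet{armagan13} when $p\le n$ and to \citet{bai} when $p>n$. The first of these constructs an exponentially powerful test from the least squares estimator and follows \citet{schwartz}. The second raises a difficulty that we discuss in Section~\ref{sec:consistency}. We know of no other proof of the theorem.

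Here we prove the whole theorem, including the passage to the posterior, by studying the number $N$ of coordinates that miss their true value by more than $1/(\sqrt p\log n)$. Under the prior, $N$ is a sum of independent Bernoulli variables. The event $N=0$ bounds the normalising constant from below. When $N$ is small, the likelihood rules out distant parameters pointwise. Large values of $N$ are ruled out by the prior.

The individual devices are known. Counting coordinates above a threshold is used by \citet{bhattacharya} and \citet{song}. Discarding a set of exponentially small prior mass is classical \citep[see][]{barron}. \citet{castillo} bound the Gaussian likelihood directly, on the event that $\|\bX'\be\|_\infty$ is small, for priors with point masses. \citet{strawn} combine small-ball mass with prior compressibility, using tests based on the Dantzig selector. The closest result for $p>n$ is Theorem~2.1 of \citet{song}, which gives contraction rates but requires each coordinate to lie, with high prior probability, in an interval of length $o(1/p)$. Gambel priors at the scales considered here can have width close to $p^{-1/2}$, so that result does not cover them. Our contribution is to show that, with the threshold above, a single count replaces all the machinery of the original proof.

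\section{Preliminaries}
A Gambel prior mixes an Exponential Power (EP) law over its shrinkage weight $\kappa$, using the three-parameter Beta (G3B) law of \citet{libby}. Table~\ref{tab:pdfs} lists these densities, along with the Generalised Gamma (GG) and the Generalised Beta of the second kind (GB2). There, $\phi(q)=\sqrt{\Gamma(3/q)/\Gamma(1/q)}$ and $B$ is the Beta function. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_0$ for the number of non-zero entries.

\begin{table}[ht]
\centering
\caption{Densities. All parameters are positive, and $\kappa<1$.}
\label{tab:pdfs}
\begin{tabular}{lll}
\toprule
Law & Density at $x$ & Support\\
\midrule
$\mathrm{EP}(q,\kappa)$ &
$\frac{q\phi(q)}{2\Gamma(1/q)}\big(\frac{\kappa}{1-\kappa}\big)^{1/q}
\exp\big\{-\frac{\kappa}{1-\kappa}(\phi(q)|x|)^q\big\}$ & $\R$\\[5pt]
$\mathrm{G3B}(a,b,\xi)$ &
$\xi^a x^{a-1}(1-x)^{b-1}\{1-(1-\xi)x\}^{-a-b}/B(a,b)$ & $(0,1)$\\[5pt]
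$\mathrm{GG}(\beta,d,q)$ &
proportional to $x^{d-1}\exp\{-(x/\beta)^q\}$ & $\R^+$\\[5pt]
$\mathrm{GB2}(q,\beta,a,b)$ &
proportional to $x^{aq-1}\{1+(x/\beta)^q\}^{-a-b}$ & $\R^+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Gambel distributions}
Let $\theta\mid\kappa\sim\mathrm{EP}(q,\kappa)$ and $\kappa\sim\mathrm{G3B}(a,b,\xi)$, and let $f$ be the marginal density of $\theta$. Its scale and tail index are
\[
\tau=\xi^{1/q}/\phi(q),\qquad \alpha=aq.
\]
The next estimate is all that the proof of Theorem~\ref{th:main} needs to know about $f$. Proofs are collected in the Supplement.

\begin{proposition}\label{prop:tails}
There are constants $c_1,c_2>0$, depending only on $q,a,b$, such that
\begin{equation}\label{eq:tails}
c_1\tau^\alpha|x|^{-1-\alpha}\le f(x)\le c_2\tau^\alpha|x|^{-1-\alpha}
\qquad(|x|\ge\tau).
\end{equation}
\end{proposition}

The change of variables behind \eqref{eq:tails} also gives Theorems~1 and~2 of \citet{deiorio} in a few lines. We record them for completeness and do not use them later.

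\begin{proposition}\label{prop:ratio}
With $\Psi$ denoting the Tricomi function,
\[
f(x)=\frac{q\,\Gamma(a+1/q)}{2\tau\,\Gamma(1/q)B(a,b)}\,
\Psi\big(a+\tfrac1q,\,1+\tfrac1q-b,\,|x/\tau|^q\big)\qquad(x\ne0).
\]
Moreover, $|\theta|=U/Y$ for independent $U\sim\mathrm{GG}(\xi^{1/q},1,q)$ and $Y\sim\mathrm{GB2}(q,\phi(q),a,b)$.
\end{proposition}

\section{Consistency}\label{sec:consistency}
\subsection{The low- and high-dimensional settings}
Suppose that the data are generated by a vector $\bt^*$ whose support $S$ has $s$ elements. The quantities $p,\bX,\bt^*,S$ and $s$ depend on $n$. Under the prior $\Pi$, the coordinates of $\bt$ are independent with density $f$, where $q,a,b$ are fixed and
\begin{equation}\label{eq:xi}
\xi=\left(\frac{C}{p\,n^\rho\log n}\right)^{q/2}
\end{equation}
for arbitrary fixed $C,\rho>0$. The posterior is \emph{strongly consistent} if $\Pi(\|\bt-\bt^*\|>\delta\mid\by)\to0$ almost surely, for every $\delta>0$.

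In low dimensions, \citet{deiorio} assume
\begin{itemize}
\item[(L1)] $p\le n$ and $p=o(n)$;
\item[(L2)] $\liminf\lambda_{\min}(\bX'\bX/n)>0$ and $\limsup\lambda_{\max}(\bX'\bX/n)<\infty$;
\item[(L3)] $s=o(n/\log n)$.
\end{itemize}
In high dimensions, with $\bX_J$ formed by the columns indexed by $J$, they assume
\begin{itemize}
\item[(H1)] $p>n$ and $\log p=O(n^d)$ for some $d\in(0,1)$;
\item[(H2)] $\liminf\lambda_{\min}(\bX_J'\bX_J/n)>0$ for all $J=J_n\subset\{1,\dots,p\}$ with $1\le|J|\le n$, and $\limsup\lambda_{\max}(\bX'\bX/n)<\infty$;
\item[(H3)] $s=o(n/\log p)$.
\end{itemize}
Their conditions (L4) and (H4) both require $\sup_n\|\bt^*\|_\infty<\infty$. Choosing the worst $J_n$ for each $n$ shows that the lower bound in (H2) is uniform in $J$.\footnote{The sets must be allowed to vary with $n$. Otherwise $\bX=\sqrt n\,(\mathbf I_n,\mathbf 0)$ and $\bt^*=(0,\dots,0,1)'$ would be admissible, and consistency would fail because the data carry no information on the last coordinate.}

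We replace both lists by one:
\begin{itemize}
\item[(A1)] there are constants $\lambda,\Lambda,\gamma>0$ such that, for all large $n$,
\[
\|\bX\bv\|^2\le\Lambda n\|\bv\|^2\ \text{ for all }\bv,\qquad
\|\bX\bv\|^2\ge\lambda n\|\bv\|^2\ \text{ if }\|\bv\|_0\le\gamma n/\log n;
\]
\item[(A2)] $s=o(n/\log n)$, and $\|\bt^*\|_\infty\le M$ for a constant $M$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}, let $q,a,b>0$, and let $\xi$ be given by \eqref{eq:xi}. For every $\delta>0$ there is $\omega>0$ such that, almost surely,
\[
\Pi(\|\bt-\bt^*\|>\delta\mid\by)\le e^{-\omega n}\qquad\text{for all large }n.
\]
\end{theorem}

Each of (L2) and (H2) implies (A1). The remaining conditions in either list imply (A2), since $\log p>\log n$ under (H1). Theorem~5 of \citet{deiorio} is therefore the case $a>2/q$ of the following statement.

\begin{corollary}\label{cor:main}
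Under \textup{(L1)--(L4)} or \textup{(H1)--(H4)}, the Gambel prior with any $q,a,b>0$ and with $\xi$ as in \eqref{eq:xi} has a strongly consistent posterior.
\end{corollary}

The restriction $a>2/q$ served to make the prior variance finite. It excluded the Horseshoe, for which $q=2$ and $a=b=1/2$. For Normal mixtures, statements without this restriction appear in \citet[Thms 3 and 4]{bai}, with proofs revised by \citet{wang}. These rest on the prior mass criterion discussed next.

\begin{remark}\label{rem:H2}
Theorem~2 of \citet{bai} deduces consistency for $p>n$ from a lower bound on the prior mass near $\bt^*$ alone. No actual design with $p>n$ allows this. If $\bv$ is a unit vector with $\bX\bv=\mathbf 0$, the prior giving mass $1/2$ to each of $\bt^*$ and $\bt^*+\bv$ is its own posterior.

The criterion escapes this example only because (H1) and (H2) cannot hold together. Indeed, choose such a $\bv$ supported within a set of $n+1$ coordinates. One of these has $v_j^2\le1/(n+1)$. Setting it to zero gives a vector $\bu$ with $\|\bu\|_0\le n$ and
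\[
\|\bX\bu\|^2=v_j^2\|\bX_{\{j\}}\|^2\le\frac{\Lambda n}{n+1}\le\Lambda\|\bu\|^2.
\]
Hence $\lambda_{\min}(\bX_J'\bX_J/n)\le\Lambda/n$ for some $J$ with $|J|\le n$. Our proof makes no use of this incompatibility. It uses only (A1), which can hold with $p>n$ (Remark~\ref{rem:gauss}).
\end{remark}

\subsection{Exponentially many predictors}
Condition (H1) is meant to allow very large $p$. However, the bound on $\lambda_{\max}(\bX'\bX/n)$ in (H2), which (A1) retains, forces $p=O(n)$ when the columns have length of order $\sqrt n$. To reach the whole range of (H1) we relax that bound too:
\begin{itemize}
\item[(H2$'$)] there are constants $\lambda,\Lambda,\gamma>0$ such that, for all large $n$, we have $\|\bX\bv\|^2\le\Lambda p\|\bv\|^2$ for all $\bv$, and
\[
\lambda n\|\bv\|^2\le\|\bX\bv\|^2\le\Lambda n\|\bv\|^2
\quad\text{if }\|\bv\|_0\le\gamma n/\log p.
\]
\end{itemize}
The next theorem is not needed for Corollary~\ref{cor:main}. Its proof adds one step, in which the small coordinates are integrated out.

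\begin{theorem}\label{th:ultra}
Assume \textup{(H1)}, \textup{(H2$'$)}, \textup{(H3)} and \textup{(H4)}. If $q,b>0$, $a>2/q$ and $\xi$ is given by \eqref{eq:xi}, the conclusion of Theorem~\ref{th:main} holds.
\end{theorem}

\begin{remark}\label{rem:gauss}
For $m\le n$, the singular values of an $n\times m$ matrix of independent standard Normal entries lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Thm II.13]{davidson}. Let $\bX$ have such entries and assume (H1). Take $\gamma<1/8$ and $x=\sqrt n/2$. Apply the bound to $\bX'$, and to the at most $e^{\gamma n}$ submatrices of $\bX$ with $\lfloor\gamma n/\log p\rfloor$ columns. By Borel--Cantelli, (H2$'$) holds almost surely. When $p/n$ is bounded, so does (A1).
\end{remark}

\section{Conclusion}
Strong consistency of Gambel priors follows from a tail estimate and a count of inaccurate coordinates. The proof of Theorem~\ref{th:main} never looks at $f$ on $(-\tau,\tau)$, so a singularity at zero plays no part in it, and it applies unchanged to any density satisfying \eqref{eq:tails} at the same scale. As in the original theorem, the noise variance is known and the global scale is deterministic. We have not addressed contraction rates.

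\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\textbf{\Large Supplement}\end{center}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:tails}}
\begin{proof}
Substituting $\kappa=v/(\xi+v)$ in the G3B density shows that $V=\xi\kappa/(1-\kappa)$ has density $v^{a-1}(1+v)^{-a-b}/B(a,b)$. Given $V=v$, the density of $\theta$ is $qv^{1/q}e^{-v|x/\tau|^q}/\{2\tau\Gamma(1/q)\}$. With $c_0=q/\{2\Gamma(1/q)B(a,b)\}$ and $w=v|x/\tau|^q$, we get for $x\neq 0$
\begin{align}
f(x)&=\frac{c_0}{\tau}\int_0^\infty e^{-v|x/\tau|^q}v^{a+1/q-1}(1+v)^{-a-b}\id v\label{eq:integral}\\
&=\frac{c_0\tau^\alpha}{|x|^{1+\alpha}}\int_0^\infty e^{-w}w^{a+1/q-1}\big(1+w|\tau/x|^q\big)^{-a-b}\id w.\nonumber
\end{align}
For $|x|\ge\tau$, the last factor of the integrand lies between $(1+w)^{-a-b}$ and $1$.
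\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratio}}
\begin{proof}
The density formula is \eqref{eq:integral} rewritten with $\Gamma(x)\Psi(x,y,z)=\int_0^\infty e^{-zv}v^{x-1}(1+v)^{y-x-1}\id v$, valid for $x,z>0$ \citep[13.2.5]{abramowitz}. By the density of $V$, the variable $Y=\phi(q)V^{1/q}$ is $\mathrm{GB2}(q,\phi(q),a,b)$. Given $V$, the variable $U=|\theta|Y$ has density proportional to $e^{-u^q/\xi}$. So $U$ is $\mathrm{GG}(\xi^{1/q},1,q)$ and independent of $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Dividing $\by$ and $\bX$ by $\sigma$, we may take $\sigma=1$. Inequalities are meant for large $n$, and the $o(n)$ terms are deterministic and do not depend on $\bt$. Since $\bX'\bX$ has rank at most $n$, (A1) gives $\lambda np\le\tr(\bX'\bX)\le\Lambda n^2$, so $p=O(n)$. Put
\[
\bh=\bt-\bt^*,\qquad \bz=\bX'\be,\qquad \ell(\bh)=\bz'\bh-\tfrac12\|\bX\bh\|^2.
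\]
The posterior is proportional to $e^{\ell(\bh)}\id\Pi$. Define
\[
t=\frac1{\sqrt p\,\log n},\qquad N=\#\{j:|h_j|>t\}.
\]

\emph{Step 1: the prior.} By \eqref{eq:xi}, $\tau/t=O(n^{-\rho/2}\sqrt{\log n})$. In particular, $[\theta_j^*-t,\theta_j^*+t]$ contains an interval of length $t/2$ on which $\tau\le|x|\le M+1$. So \eqref{eq:tails} gives, with $c=\alpha\rho/5$ and some constant $K$,
\begin{equation}\label{eq:coord}
\begin{aligned}
\Pi(|h_j|>t)&\le(2c_2/\alpha)(\tau/t)^\alpha\le n^{-2c}&&(j\notin S),\\
\Pi(|h_j|\le t)&\ge\tfrac12c_1t\tau^\alpha(M+1)^{-1-\alpha}\ge n^{-K}&&(j\in S).
\end{aligned}
\end{equation}
The coordinates are independent, $s\log n=o(n)$ and $p=O(n)$. Therefore
\begin{equation}\label{eq:prior}
\Pi(N=0)\ge n^{-Ks}(1-n^{-2c})^p=e^{-o(n)},\qquad
\E_\Pi\, n^{cN}\le n^{cs}(1+n^{-c})^p=e^{o(n)}.
\end{equation}

\emph{Step 2: the likelihood.} Each $z_j$ is centred Normal with variance at most $\Lambda n$. With $A=\sqrt{6\Lambda}$, the bound $\|\bz\|_\infty\le A\sqrt{n\log n}$ fails with probability at most $2pn^{-3}$. By Borel--Cantelli it holds almost surely for all large $n$, and we assume it.

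Write $\bh=\bu+\bv$, where $\bu$ keeps the $N$ entries with $|h_j|>t$. Then $\|\bv\|\le1/\log n$ and
\begin{equation}\label{eq:small}
|\bz'\bv|+\|\bX\bv\|^2\le A\sqrt{n\log n}\;pt+\Lambda n/(\log n)^2=o(n).
\end{equation}
Fix $\eta\in(0,\gamma]$ with $A\sqrt\eta\le\lambda\delta/16$, and let $k=\eta n/\log n$. If $\|\bu\|_0\le k$ and $\|\bu\|\ge\delta/2$, then Cauchy--Schwarz and (A1) give
\begin{equation}\label{eq:sparse}
\bz'\bu-\tfrac14\|\bX\bu\|^2
\le A\sqrt\eta\,n\|\bu\|-\tfrac14\lambda n\|\bu\|^2
\le-\tfrac18\lambda n\|\bu\|^2
\le-\lambda\delta^2n/32.
\end{equation}
Since $\|\bX\bh\|^2\ge\frac12\|\bX\bu\|^2-\|\bX\bv\|^2$, it follows from \eqref{eq:small} and \eqref{eq:sparse} that
\begin{equation}\label{eq:far}
\ell(\bh)\le-\lambda\delta^2n/32+o(n)\qquad\text{whenever }N\le k\text{ and }\|\bh\|>\delta.
\end{equation}

\emph{Step 3: the posterior.} On $\{N=0\}$ we have $\bh=\bv$, so \eqref{eq:prior} and \eqref{eq:small} give $\int e^{\ell}\id\Pi\ge e^{-o(n)}$.

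For each fixed $\bh$, the likelihood ratio $e^{\ell(\bh)}$ has mean one over $\be$. Hence $\int_{N>k}e^\ell\id\Pi$ has mean $\Pi(N>k)$. By Markov's inequality and Borel--Cantelli, almost surely for all large $n$,
\begin{equation}\label{eq:fubini}
\int_{N>k}e^\ell\id\Pi\le n^2\,\Pi(N>k)\le n^{2-ck}\,\E_\Pi\, n^{cN}\le e^{-c\eta n+o(n)}.
\end{equation}
Together with \eqref{eq:far}, this yields
\[
\Pi(\|\bh\|>\delta\mid\by)
=\frac{\int_{\|\bh\|>\delta}e^\ell\id\Pi}{\int e^\ell\id\Pi}
\le e^{o(n)}\big(e^{-\lambda\delta^2n/32}+e^{-c\eta n}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:ultra}}
\begin{proof}
Keep the conventions and the definitions of $\bh,\bz,\ell,N,A,\eta$ from the previous proof, but take $t=1/(\sqrt n\log p)$ and $k=\eta n/\log p$. Now let $v_j=h_j$ if $j\notin S$ and $|h_j|\le t$, let $v_j=0$ otherwise, and put $\bu=\bh-\bv$. Then $N$ is a function of $\bu$, and $\|\bu\|_0\le N+s$.

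Since $\alpha>2$, \eqref{eq:tails} gives $\nu:=\E_\Pi\theta_j^2=O(\tau^2)=o(1/p)$. Given $\bu$, the $v_j$ are independent, and each is either zero or distributed as $\theta_j$ conditioned on $|\theta_j|\le t$. They are thus symmetric, bounded by $t$, and have conditional variance at most $\nu$.

\emph{Step 1: the prior.} Put $3c=\min(\alpha/2-1,\alpha\rho/2)>0$. As $p/n>1$,
\[
(p/n)(\tau/t)^\alpha=O\big((p/n)^{1-\alpha/2}\,n^{-\alpha\rho/2}(\log p)^\alpha\big)
=O\big(p^{-3c}(\log p)^\alpha\big).
\]
As in \eqref{eq:coord}, we get $\Pi(|h_j|>t)\le np^{-1-2c}$ for $j\notin S$ and $\Pi(|h_j|\le t)\ge p^{-K}$ for $j\in S$. By (H3),
\[
\Pi(N=0)\ge p^{-Ks}(1-np^{-1-2c})^p=e^{-o(n)},\qquad
\E_\Pi\, p^{cN}\le p^{cs}(1+np^{-1-c})^p=e^{o(n)}.
\]
Also $nv_j^2\le1$, and $e^x\le1+2x$ on $[0,1]$, so $\E_\Pi e^{n\|\bv\|^2}\le e^{2np\nu}=e^{o(n)}$. By Markov's inequality, the set $F=\{\|\bu\|_0>k\}\cup\{\|\bv\|>\delta/2\}$ satisfies
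\[
\Pi(F)\le e^{o(n)}\big(e^{-c\eta n}+e^{-\delta^2n/4}\big).
\]

\emph{Step 2: integrating out $\bv$.} The bounds $\|\bz\|_\infty\le A\sqrt{n\log p}$ and $\|\be\|^2\le2n$ fail with probabilities at most $2p^{-2}$ and $(2/e)^{n/2}$. Both are summable, so we may assume these bounds. We claim that, uniformly in $\bu$,
\begin{equation}\label{eq:integrate}
e^{\ell(\bu)-o(n)}\le\E_\Pi\big(e^{\ell(\bh)}\mid\bu\big)
\le e^{o(n)}\max\big(e^{\ell(\bu)},e^{-n}\big).
\end{equation}
Write $\br=\be-\bX\bu$, so that $2\ell(\bh)=\|\be\|^2-\|\br-\bX\bv\|^2$. The lower bound follows from Jensen's inequality, because $\E_\Pi(\|\br-\bX\bv\|^2\mid\bu)\le\|\br\|^2+\Lambda np\nu$.

For the upper bound, let $\bw$ be the projection of $\br$ onto the centred ball of radius $2\sqrt n$, and put $\bg=\bX'\bw$. Since $\bw'\br\ge\|\bw\|^2$,
\[
\|\br-\bX\bv\|^2\ge2\bw'(\br-\bX\bv)-\|\bw\|^2\ge\|\bw\|^2-2\bg'\bv.
\]
As $\|\bw\|^2=\min(\|\br\|^2,4n)$, this gives $\ell(\bh)\le\max(\ell(\bu),-n)+\bg'\bv$.

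Let $m=\lfloor\gamma n/\log p\rfloor$, which tends to infinity by (H1). By (H2$'$), the $m$ entries of $\bg$ that are largest in absolute value have Euclidean norm at most $2\sqrt\Lambda\,n$. They contribute at most $2\sqrt\Lambda\,nt\sqrt m=o(n)$ to $\bg'\bv$. Every other entry satisfies
\[
|g_jv_j|\le2\sqrt\Lambda\,nt/\sqrt m=O\big((\log p)^{-1/2}\big).
\]
Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\|\bg\|^2\le4\Lambda np$, we obtain
\[
\E_\Pi\big(e^{\bg'\bv}\mid\bu\big)\le\exp\{o(n)+\nu\|\bg\|^2\}\le e^{o(n)}.
\]
This proves \eqref{eq:integrate}.

\emph{Step 3: the posterior.} On $\{N=0\}$, the vector $\bu$ is supported on $S$ and its entries are at most $t$ in absolute value. There, $|\ell(\bu)|\le A\sqrt{n\log p}\,st+\Lambda nst^2=o(n)$, and \eqref{eq:integrate} gives $\int e^\ell\id\Pi\ge e^{-o(n)}$.

The set $\{\|\bh\|>\delta\}$ is contained in $F\cup G$, where $G=\{\|\bu\|_0\le k,\ \|\bu\|\ge\delta/2\}$ is determined by $\bu$. On $G$, the computation \eqref{eq:sparse} gives $\ell(\bu)\le-\lambda\delta^2n/32$. As in \eqref{eq:fubini}, $\int_Fe^\ell\id\Pi\le n^2\Pi(F)$ almost surely for all large $n$. Applying \eqref{eq:integrate} on $G$, we conclude that
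\[
\Pi(\|\bh\|>\delta\mid\by)\le
e^{o(n)}\big(e^{-c\eta n}+e^{-\delta^2n/4}+e^{-\lambda\delta^2n/32}+e^{-n}\big).\qedhere
\]
\end{proof}

\end{document}
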